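\documentclass[12pt,letterpaper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\lag}{\mathsf L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Limits To Learning From One's Own Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When investors use a regression to price a long-lived asset, their estimation errors become their training data. We solve this feedback problem when the number of signals $P$ is proportional to the investors' memory $T$. Investors run discounted least squares or ridge in real time, on a single history of persistent signals. Classical expectational stability is then no longer sufficient. We derive an explicit number $\Lambda$ such that belief errors die out if $\Lambda<1$ and grow exponentially if $\Lambda>1$, and we compute exactly the price variance created by dividend noise. For every discount factor $\delta$ and signal persistence $\rho$, least squares violates Shiller's bound by an arbitrarily large factor before it loses stability. When $\delta$ and $\rho$ are close to one, the bound fails as soon as the Limits-to-Learning Gap (LLG) statistic of \citet{ckm} exceeds one, and stability is lost at $P/T\approx\sqrt{1-\delta^2\rho^2}$.

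\bigskip
\noindent
{\small Keywords: limits to learning, expectational stability, excess volatility, recursive least squares, random matrix theory}
\end{abstract}

\section{Introduction}

A regression with as many parameters as observations does not recover the truth. \citet{ckm}, henceforth CKM, measure the resulting error by the Limits-to-Learning Gap (LLG) and propose it as a source of the excess volatility documented by \citet{shiller}. Their asset lives for one period, so its payoff does not depend on anyone's beliefs. Its price is a posterior mean, and Shiller's inequality holds on average over the prior. Shiller's puzzle concerns long-lived assets, for which
\begin{equation}\label{intro}
Q_t\ =\ \delta\,\widehat E_t[\,d_{t+1}+Q_{t+1}\,].
\end{equation}
Here the forecast $\widehat E_t$ is trained on prices that earlier forecasts have set. Does such a market settle down, and can limits to learning take it past Shiller's bound?

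With few signals, the first question has a classical answer. Least-squares beliefs follow an ordinary differential equation \citep{ms,eh}. If signals have autocorrelation $\rho$, this equation is stable when $\delta\rho<1$, a condition called expectational stability (E-stability). It always holds in \eqref{intro}. The argument needs estimation noise to average out, which does not happen when $P/T\to c>0$.

We find the condition that replaces E-stability in this regime. It reads $\Lambda<1$, where $\Lambda$ is an explicit integral that depends on $c$, $\rho$, $\delta$ and the ridge penalty (Theorem \ref{th:stab}). The price variance created by dividend noise is also explicit and carries the factor $1/(1-\Lambda)$ (Theorem \ref{th:var}). The stability result extends to multivariate forward-looking models.

Two cases convey the economics. Let dividends be pure noise with variance $\sigma_\eps^2$, so that the rational price is constant, and let $Q_t^*$ be the present value of realized dividends. With transitory signals and an estimator whose LLG is $L$,
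\begin{equation}\label{iid}
\Var[Q_t]\ =\ \underbrace{\delta^2\sigma_\eps^2L}_{one\text{-}period\ asset}\ \times\ \underbrace{\frac1{1-\delta^2L}}_{equilibrium\ multiplier}.
\end{equation}
With persistent signals and patient least-squares investors, the market passes through three regimes. To leading order,
\begin{equation}\label{regimes}
\begin{array}{ll}
c^2<1-\rho^2: & \Var[Q_t]<\Var[Q_t^*],\\[2pt]
1-\rho^2<c^2<1-\delta^2\rho^2: & \Var[Q_t^*]<\Var[Q_t]<\infty,\\[2pt]
1-\delta^2\rho^2<c^2: & \text{prices explode.}
\end{array}
\end{equation}
Thus, a model that is far from interpolating its data can destabilize the market. In the middle regime, prices violate Shiller's bound although one-period returns are almost unpredictable.

The difficulty is that each observation is reused for about $T$ periods and affects every later payoff. Payoffs and regressors are therefore dependent, and standard ridge risk formulas do not apply. We follow the regressions that investors \emph{could} have run on the same data with every larger penalty. Their in-sample fits obey a closed system of equations. One weighted average of these fits is a Lyapunov function whose drift can be computed exactly.

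\section{Literature Review}

The stability theory of least-squares learning goes back to \citet{bray} and \citet{ms}; see \citet{eh}. Learning from prices generates volatility in \citet{timmermann} and \citet{amn}. A constant gain can produce fat tails \citep{bd} and can destabilize an E-stable equilibrium \citep{eh09}. These papers keep the number of regressors fixed.

\citet{mn} and CKM let the number of regressors grow with the sample, but their investors forecast exogenous cash flows. Work on complex return forecasts, such as \citet{kmz} and \citet{guo}, also takes the target as given. \citet{nagel} observes that a complex regression on persistent signals extrapolates recent outcomes. The same effect appears below as the coefficient $j$.

Regressions on their own output also arise in machine learning. Our learning rule is a discounted relative of the fixed point Kalman filter of \citet{cvr}. \citet{bordelon} study temporal-difference gradient descent with methods from statistical physics. \citet{brellmann} analyze the static least-squares temporal-difference solution in the proportional regime. \citet{dohmatob} show how errors accumulate when successive regressions are fitted to generated labels. We know of no earlier stability threshold for real-time, self-referential least squares with $P/T\to c>0$.

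Tracking a learning algorithm through a family of resolvents is an idea we take from \citet{cw}, who use the fixed population covariance to study stochastic gradient descent. We use the moving sample covariance. For $\rho=0$, its limiting spectrum was found by \citet{ppk}.

\section{Limits to Learning in Equilibrium}

\subsection{Environment}

\begin{assumption}\label{ass}
The signals $S_t\in\R^P$ are stationary and satisfy
\begin{equation}
S_t\ =\ \rho S_{t-1}+\sqrt{1-\rho^2}\,\Psi^{1/2}X_t,\qquad 0\le\rho<1,
\end{equation}
where $\Psi$ is any positive definite matrix. The entries $X_{i,t}$ are i.i.d.\ from a fixed sub-Gaussian law with mean zero and variance one. Dividends are $d_{t+1}=f_t+\eps_{t+1}$, where the $\eps_t$ are i.i.d.\ $N(0,\sigma_\eps^2)$ and independent of the process $(f_t,S_t)$.
\end{assumption}

As in CKM, $f_t$ is otherwise unrestricted. Risk-neutral investors with discount factor $\delta$ form a forecast $x_t$ of the next payoff. Prices and payoffs are
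\begin{equation}\label{price}
Q_t\ =\ \delta x_t,\qquad y_t\ =\ d_t+Q_t .
\end{equation}

\subsection{Linear Estimators}

We begin with a finite-sample calculation for signals whose signs are unpredictable. It covers ridge regression with any penalty matrix and any weighting of past data, and it needs only the part of Assumption \ref{ass} that concerns dividends.

\begin{proposition}\label{prop:sign}
Let $f_t=0$ and $S_t=\varsigma_tS_t^\circ$, where the $\varsigma_t$ are i.i.d.\ uniform signs independent of an arbitrary process $S^\circ$. Let $x_t=\sum_{i=1}^{t-1}\cK_{t,i}(S)\,y_i$, with $\cK_{t,i}(S)=\varsigma_t\varsigma_{i-1}\cK_{t,i}(S^\circ)$. Then
\begin{equation}
E[x_t^2|S^\circ]\ =\ \sum_{i<t}\cK_{t,i}^2\,\big(\sigma_\eps^2+\delta^2E[x_i^2|S^\circ]\big).
\end{equation}
\end{proposition}

The sum $\sum_i\cK_{t,i}^2$ is the LLG. If it equals $L$ at all dates and $\delta^2L<1$, the fixed point of this recursion gives \eqref{iid}. The calculation works because yesterday's mispricing looks like fresh noise to today's regression. With persistent signals it does not: mispricing partly confirms the beliefs that caused it.

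From now on, investors use the constant-gain rule of the adaptive learning literature. They discount past observations by $\lambda=1-1/T$ and set
\begin{equation}\label{rls}
\begin{aligned}
&\hat\Psi_t=\frac1T\sum_{i\le t}\lambda^{t-i}S_{i-1}S_{i-1}',\qquad
m_t=\lambda m_{t-1}+\frac1TS_{t-1}y_t,\\
&\hat\beta_t=(z\Psi+\hat\Psi_t)^{-1}m_t,\qquad x_t=S_t'\hat\beta_{t-1}.
\end{aligned}
\end{equation}
Trading starts at $t=1$ from a belief $\hat\beta_0$, with $m_0=(z\Psi+\hat\Psi_0)\hat\beta_0$. The case $z=0$ is least squares. The case $z>0$ is ridge on whitened signals.

\subsection{The Stability Threshold}

Fix $c>0$ and $z\ge0$. For $u\ge 0$, let
\begin{equation}\label{grs}
g(u)=\frac{(e^u-1)(1-\rho^2e^{-u})}{1-\rho^2},\qquad r(u)=\rho e^{-u},\qquad s(u)=c-u-zg(u).
\end{equation}
The function $g$ is increasing, so $s$ has a unique root $u_0$. For least squares, $u_0=c$. Put
\begin{equation}
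r_0=r(u_0),\qquad \underbrace{j=\rho-r_0}_{extrapolation},\qquad \underbrace{\phi=r_0+\delta\rho j}_{forecast\ persistence}.
\end{equation}
For $\delta\in[0,1]$ we have $0\le\phi\le\rho$. With multivariate models in mind, we allow any complex $\delta$ such that $|\phi|<1$. Writing $r=r(u)$, define
\begin{align}
\alpha(u)&=\re\Big[\delta r+\frac{(\phi-r_0)(\delta-r)}{1-\phi r}\Big],\qquad
k(u)=\frac1c\exp\Big(2\int_0^u\frac{\alpha(v)}{s(v)}\,dv\Big),\label{alpha}\\
\Pi_a(u)&=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-r^2}{|1-re^{i\omega}|^2}\,\frac{|a-e^{i\omega}|^2}{|1-\phi e^{i\omega}|^2}\,d\omega,\\
J(a)&=e^{-u_0}\int_0^{u_0}k(u)\big(g(u_0)-g(u)\big)\Pi_a(u)\,du\ \in(0,\infty].\label{J}
\end{align}
The function $\alpha$ takes the place of the classical feedback coefficient $\delta\rho$. Finally, let
\begin{equation}
\Lambda\ =\ (1-\rho^2)\,J(\delta).
\end{equation}

All limits below are taken as $P,T\to\infty$ with $P/T\to c$. We write $\tau T$ for its integer part. The constants $C,\theta>0$ in the next two theorems depend only on $(c,z,\rho,\delta)$ and the law of $X_{i,t}$. In particular, they do not depend on the horizon $\tau$.

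\begin{theorem}[Expectational Stability with Many Signals]\label{th:stab}
Consider two economies with the same signals and dividends. Let their initial beliefs differ by an independent $N(0,\Psi^{-1}/P)$ vector, and let $\Delta\hat\beta_t$ be the difference at date $t$. For every $\tau>0$, with probability tending to one,
\begin{equation}
\|\Psi^{1/2}\Delta\hat\beta_{\tau T}\|^2\ \ \begin{cases}\le\ Ce^{-\theta\tau}&\text{if }\Lambda<1,\\[2pt] \ge\ C^{-1}e^{\theta\tau}&\text{if }1<\Lambda\le\infty.\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}[Equilibrium Volatility]\label{th:var}
Let $\delta\in(0,1)$, $\sigma_\eps>0$ and $\hat\beta_0=0$. Let $\widehat\cV_\tau$ be the sample variance of $Q_1,\dots,Q_{\tau T}$. If $\Lambda<1$, set
\begin{equation}\label{V}
B_*=\frac{\sigma_\eps^2J(\rho)}{1-\Lambda},\qquad
\cV=\delta^2\Big[(1-\rho^2)B_*+\rho^2\,\frac{j^2\sigma_\eps^2+(1+\delta j)^2(1-\rho^2)B_*}{1-\phi^2}\Big].
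\end{equation}
For every $\tau\ge1$, each of the following holds with probability tending to one.
\begin{itemize}
\item[(i)] If $\Lambda<1$ and $f_t=0$, then $|\widehat\cV_\tau-\cV|\le C\sigma_\eps^2/\tau$.
\item[(ii)] If $\Lambda<1$, then $\widehat\cV_\tau\ge\cV-C\sigma_\eps^2/\tau$, whatever the process $f_t$.
\item[(iii)] If $\Lambda>1$, then $\widehat\cV_\tau\ge C^{-1}\sigma_\eps^2e^{\theta\tau}$, whatever the process $f_t$.
\end{itemize}
\end{theorem}

Like the LLG, $\cV$ is a lower bound that does not involve $f_t$ and is exact when $f_t=0$. The number $B_*$ is the long-run average of $\hat\beta_t'\Psi\hat\beta_t$ in that case.

\section{Implications for Dynamic Economies}

\subsection{E-Stability}

Consider an $n$-dimensional model $y_t=A\widehat E_t[y_{t+1}]+d_t$, in which each coordinate is forecast by \eqref{rls}. Suppose that $A$ is diagonalizable, and perturb each of the $n$ regressions independently as in Theorem \ref{th:stab}. Call the model stable or unstable according to which conclusion of that theorem holds.

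\begin{corollary}\label{cor:multi}
\begin{itemize}
\item[(i)] The model is stable if every eigenvalue $\delta$ of $A$ has $|\phi|<1$ and $\Lambda<1$. It is unstable if some eigenvalue has $|\phi|<1$ and $\Lambda>1$.
\item[(ii)] Let $z=0$ and $c\to0$. Then $\Lambda\to0$ if $\re\delta\rho<1$, while $\Lambda=\infty$ for small $c$ if $\re\delta\rho>1$.
\item[(iii)] Let $\rho=0$, and define $L$ by $L/(1+L)=(u_0-1+e^{-u_0})/c$. Then $\Lambda-1$ has the sign of $|\delta|^2L-1$, and \eqref{V} reduces to \eqref{iid}.
\end{itemize}
\end{corollary}

Part (ii) recovers classical E-stability at zero complexity. Part (iii) shows how much it can miss. With transitory signals, every matrix $A$ is E-stable, but learning is unstable once an eigenvalue leaves the disc of radius $L^{-1/2}$.

\subsection{Excess Volatility}

Let $f_t=0$ and $Q_t^*=\sum_{i\ge1}\delta^id_{t+i}$. The bound of \citet{shiller} and \citet{lp} requires
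\begin{equation}
\cV\ \le\ \cV^*\ =\ \Var[Q_t^*]\ =\ \frac{\delta^2\sigma_\eps^2}{1-\delta^2}.
\end{equation}

\begin{corollary}\label{cor:crit}
Let $z=0$. For every $\delta\in(0,1)$ and $\rho\in[0,1)$, there is a $c_*\in(0,\infty)$ such that $\Lambda<1$ for $c<c_*$, and $\cV/\cV^*\to\infty$ as $c\uparrow c_*$. For all sufficiently large $c$, we have $\Lambda>1$.
\end{corollary}

Monthly discount factors and the autocorrelations of common predictors are close to one. In that region, the answer depends on a single statistic. Evaluate the ridge LLG formula of CKM at zero penalty and at the investors' covariance matrix $\hat\Psi_t$. By Lemma \ref{lem:env},
\begin{equation}
\frac1T\tr\big(\Psi\hat\Psi_t^{-1}\big)\ \to\ \cL\ =\ g(c).
\end{equation}
In the next statement, long-run moments are limits of time averages as $T\to\infty$ and then $\tau\to\infty$.

\begin{corollary}[A Square-Root Law]\label{cor:sqrt}
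Let $z=0$ and $f_t=0$. Let $\delta,\rho\to1$ and $c\to0$ in such a way that $(1-\delta)/(1-\rho)\to\gamma\in(0,\infty)$ and $c^2/(1-\rho^2)\to\ell\in(0,\infty)$. Then $\cL\to\ell$ and $\Lambda\to\ell/(1+\gamma)$. If $\ell<1+\gamma$, then
\begin{equation}\label{ratio}
\frac{\cV}{\cV^*}\ \to\ \frac{\gamma\ell}{1+\gamma-\ell}\,.
\end{equation}
In that case, the long-run variance of the excess return $y_{t+1}-Q_t/\delta$ tends to $\sigma_\eps^2(1+\gamma)/(1+\gamma-\ell)$, and the share of it that is predictable at date $t$ tends to zero.
\end{corollary}

The ratio \eqref{ratio} exceeds one exactly when $\ell>1$, whatever the value of $\gamma$. This gives \eqref{regimes}. For orientation, take $\delta=0.997$ and $\rho=0.99$. The leading-order thresholds are $c\approx0.14$ and $c\approx0.16$, or about 17 and 19 signals for a memory of 120 months. These figures illustrate the limit and are not finite-sample bounds.

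The last statement of the corollary explains why investors have little reason to change course. Their errors are nearly self-fulfilling. An investor who knew the equilibrium would reduce the one-period mean squared error by a vanishing fraction.

\section{Conclusion}

Limits to learning can take prices past Shiller's bound once investors learn from the prices they set. The same feedback imposes a ceiling on complexity, beyond which an E-stable equilibrium is unstable. With persistent signals the ceiling is low, and the range of complexities that produce a stable violation of the bound is narrow.

We have assumed that all signals share one autocorrelation and that the penalty is proportional to $\Psi$. The variance formula is exact only for unpredictable dividends. We have not treated $\Lambda=1$, or $|\phi|\ge1$, which cannot occur in the asset pricing model. Allowing signals of different persistence, and letting investors choose their complexity, are natural next steps.

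\begin{thebibliography}{99}\small
\bibitem[Adam et al.(2016)]{amn} Adam, K., A. Marcet, and J. P. Nicolini (2016). Stock market volatility and learning. \emph{Journal of Finance} 71.
\bibitem[Anderson(1955)]{anderson} Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the AMS} 6.
\bibitem[Benhabib and Dave(2014)]{bd} Benhabib, J., and C. Dave (2014). Learning, large deviations and rare events. \emph{Review of Economic Dynamics} 17.
\bibitem[Bordelon et al.(2023)]{bordelon} Bordelon, B., P. Masset, H. Kuo, and C. Pehlevan (2023). Loss dynamics of temporal difference reinforcement learning. \emph{NeurIPS}.
\bibitem[Bray(1982)]{bray} Bray, M. (1982). Learning, estimation, and the stability of rational expectations. \emph{Journal of Economic Theory} 26.
\bibitem[Brellmann et al.(2024)]{brellmann} Brellmann, D., E. Berthier, D. Filliat, and G. Frehse (2024). On double descent in reinforcement learning with LSTD and random features. \emph{AISTATS}.
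\bibitem[Chen, Kelly, and Malamud(2025)]{ckm} Chen, Z., B. Kelly, and S. Malamud (2025). Limits to (machine) learning. arXiv:2512.12735.
\bibitem[Choi and Van Roy(2006)]{cvr} Choi, D., and B. Van Roy (2006). A generalized Kalman filter for fixed point approximation and efficient temporal-difference learning. \emph{Discrete Event Dynamic Systems} 16.
\bibitem[Collins-Woodfin et al.(2024)]{cw} Collins-Woodfin, E., C. Paquette, E. Paquette, and I. Seroussi (2024). Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models. \emph{Information and Inference} 13.
\bibitem[Dohmatob et al.(2024)]{dohmatob} Dohmatob, E., Y. Feng, and J. Kempe (2024). Model collapse demystified: The case of regression. \emph{NeurIPS}.
\bibitem[Evans and Honkapohja(2001)]{eh} Evans, G. W., and S. Honkapohja (2001). \emph{Learning and Expectations in Macroeconomics}. Princeton University Press.
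\bibitem[Evans and Honkapohja(2009)]{eh09} Evans, G. W., and S. Honkapohja (2009). Robust learning stability with operational monetary policy rules. In \emph{Monetary Policy under Uncertainty and Learning}. Central Bank of Chile.
\bibitem[Guo et al.(2026)]{guo} Guo, H., J. Huang, R. Li, and Y. Yu (2026). (Mis)understanding benign overfitting in equity return prediction. arXiv:2608.23761.
\bibitem[Kelly et al.(2024)]{kmz} Kelly, B., S. Malamud, and K. Zhou (2024). The virtue of complexity in return prediction. \emph{Journal of Finance} 79.
\bibitem[LeRoy and Porter(1981)]{lp} LeRoy, S. F., and R. D. Porter (1981). The present-value relation: Tests based on implied variance bounds. \emph{Econometrica} 49.
\bibitem[Martin and Nagel(2022)]{mn} Martin, I., and S. Nagel (2022). Market efficiency in the age of big data. \emph{Journal of Financial Economics} 145.
\bibitem[Marcet and Sargent(1989)]{ms} Marcet, A., and T. J. Sargent (1989). Convergence of least squares learning mechanisms in self-referential linear stochastic models. \emph{Journal of Economic Theory} 48.
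\bibitem[Nagel(2025)]{nagel} Nagel, S. (2025). Seemingly virtuous complexity in return prediction. Working paper.
\bibitem[Pafka et al.(2004)]{ppk} Pafka, S., M. Potters, and I. Kondor (2004). Exponential weighting and random-matrix-theory-based filtering of financial covariance matrices for portfolio optimization. arXiv:cond-mat/0402573.
\bibitem[Rudelson and Vershynin(2013)]{rv} Rudelson, M., and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18.
\bibitem[Shiller(1981)]{shiller} Shiller, R. J. (1981). Do stock prices move too much to be justified by subsequent changes in dividends? \emph{American Economic Review} 71.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Preliminaries on Random Matrices}

Replacing $S_t$ by $\Psi^{-1/2}S_t$ and $\hat\beta_t$ by $\Psi^{1/2}\hat\beta_t$ leaves prices unchanged, so we set $\Psi=I$. We use the Hanson--Wright inequality \citep{rv}: if $Y$ has independent, centered entries with unit variance and bounded sub-Gaussian norm, then
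\[
\Pr\big(|Y'MY-\tr M|>x\big)\le2\exp\big(-C^{-1}\min\{x^2/\|M\|_F^2,\ x/\|M\|\}\big).
\]
Given $\zeta\ge0$, let $u\in(0,c]$ solve
\begin{equation}\label{uz}
u+\zeta g(u)=c .
\end{equation}
Thus, $\zeta=z$ corresponds to $u=u_0$, and $\zeta\to\infty$ to $u\to0$. Put
\[
R_t=(\zeta I+\lambda\hat\Psi_t)^{-1},\qquad q_t=\frac1TS_t'R_tS_t,\qquad \xi_{t+1}=S_{t+1}-\rho S_t .
\]

\begin{lemma}\label{lem:env}
Fix $\zeta\ge0$. There are a constant $C$, independent of $\zeta$, and numbers $\eta_T\to0$ such that, with probability tending to one, for all $0\le t\le T^2$:
\begin{itemize}
\item[(a)] $C^{-1}I\preceq\hat\Psi_t\preceq CI$ and $\|S_t\|^2\le2P$;
\item[(b)] $|\xi_t'R_{t-1}S_{t-1}|/T$, $|1+q_t-e^u|$ and $|T^{-1}\tr(\zeta I+\hat\Psi_t)^{-1}-g(u)|$ are at most $\eta_T$.
\end{itemize}
\end{lemma}

\begin{proof}
Each concentration bound below fails with probability $O(\exp(-T^{1/3}/C))$, so all of them hold simultaneously for $|t|\le 2T^2$.

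(a) The coordinates of $S_t$ are independent and sub-Gaussian, which gives the bound on $\|S_t\|$. For a unit vector $v$, $v'\hat\Psi_tv$ is a nonnegative quadratic form in the independent variables $v'X_i$. Its matrix has trace one and norm at most $C/T$. Hanson--Wright and a $1/4$-net of size $9^P$ give $\|\hat\Psi_t\|\le C$. The same argument shows that the unweighted average of the last $N=KP$ outer products is within $1/2$ of $I$, if $K$ is a large constant. Hence $\hat\Psi_t\succeq\lambda^NN(2T)^{-1}I\succeq C^{-1}I$.

(b) The first bound holds because $\xi_t$ is independent of $R_{t-1}S_{t-1}$, a vector of norm $O(\sqrt T)$.

Let $\psi(\mu)=1/(\zeta+\max\{\mu,C^{-1}\})$. The matrix $\hat\Psi_t$ is a function of $P$ independent coordinate paths, and changing one path is a perturbation of rank at most two. Since $\psi$ is bounded and monotone, interlacing shows that $\tr\psi(\hat\Psi_t)$ then changes by $O(1)$. The bounded differences inequality and (a) give
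\[
T^{-1}\tr(\zeta I+\hat\Psi_t)^{-1}=\bar g+O(T^{-1/3}),
\]
where $\bar g$ is deterministic and, by stationarity, independent of $t$. Write $\bar g=g(\bar u)$.

Since $\hat\Psi_{t+1}=\lambda\hat\Psi_t+S_tS_t'/T$, the Sherman--Morrison formula gives $S_t'(\zeta I+\hat\Psi_{t+1})^{-1}S_t/T=q_t/(1+q_t)$. The matrix $R_{t+1}$ is within $O(1/T)$ of $(\zeta I+\hat\Psi_{t+1})^{-1}$, and $(R_{t+1},S_t)$ is independent of $\xi_{t+1}$. Hanson--Wright therefore yields
\[
q_{t+1}=\rho^2\frac{q_t}{1+q_t}+(1-\rho^2)\bar g+O(T^{-1/3}).
\]
This map is a contraction on $[0,\infty)$, with fixed point $e^{\bar u}-1$ by \eqref{grs}. Starting it at $t=-T$ gives $1+q_t=e^{\bar u}+o(1)$ for $t\ge0$. Finally,
\[
\log\frac{\det(\zeta I+\hat\Psi_{t+1})}{\det(\zeta I+\hat\Psi_t)}
=\log(1+q_t)-\frac1T\tr\hat\Psi_t(\zeta I+\hat\Psi_t)^{-1}+O(1/T)
=\bar u-c+\zeta g(\bar u)+o(1).
\]
By (a), the left-hand sides sum to $O(T)$ over $T^2$ dates. Hence $\bar u+\zeta g(\bar u)\to c$, and $\bar u\to u$.
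\end{proof}

\section{Proof of Theorems \ref{th:stab} and \ref{th:var}}

Until the last paragraph of this appendix, $f_t=0$ and $\sigma_\eps\ge0$. The vector $\hat\beta_0$ is either zero or has i.i.d.\ centered Gaussian entries, real or complex, of variance $1/P$. A prime denotes the transpose and a star the conjugate transpose. Let $\cF_t$ be generated by $\hat\beta_0$ and $(S_i,\eps_i)_{i\le t}$.

\subsection{A Family of Regressions}

Fix $\zeta\ge z$, with $u$ as in \eqref{uz} and $r=r(u)$. On the data generated by the actual economy, define
\begin{gather*}
b_t^\zeta=(\zeta I+\hat\Psi_t)^{-1}m_t,\qquad F_t(\zeta)=m_t^*b_t^\zeta,\\
h_t^\zeta=S_t'b_t^\zeta,\qquad \nu_{t+1}^\zeta=y_{t+1}-h_t^\zeta,\qquad w_{t+1}^\zeta=\xi_{t+1}'b_t^\zeta .
\end{gather*}
We drop the superscript when $\zeta=z$, so that $b_t=\hat\beta_t$. Let
\[
B_t=\|b_t\|^2,\qquad D_t=b_t^*(b_t-b_t^\zeta),\qquad \chi_t=F_t(z)-F_t(\zeta).
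\]
These numbers are real and nonnegative, and $\|b_t^\zeta\|^2\le B_t$. The resolvent identity and $\partial_\zeta F_t=-\|b_t^\zeta\|^2$ give
\begin{equation}\label{alg}
\begin{aligned}
\chi_t&=(\zeta-z)(B_t-D_t),\\
\|b_t^\zeta\|^2&=B_t-D_t-(\zeta-z)\partial_\zeta D_t,\\
\|b_t-b_t^\zeta\|^2&=D_t-(\zeta-z)\partial_\zeta D_t .
\end{aligned}
\end{equation}
We write $U_t\simeq V_t$ if $T^{-1}\sum_{0\le t<\tau T}(U_t-V_t)\to0$ in probability for every fixed $\tau$.

\begin{lemma}\label{lem:drift}
For every $\tau$, $\max_{t\le\tau T}B_t=O_P(1)$. For every fixed $u\in(0,u_0)$,
\begin{equation}\label{drift}
g'(u)\,T(\chi_{t+1}-\chi_t)\ \simeq\ \partial_u(sD_t)+2\alpha D_t+e^{-u_0}\big(g(u_0)-g(u)\big)\big(\sigma_\eps^2\Pi_\rho+(1-\rho^2)B_t\Pi_\delta\big).
\end{equation}
Moreover, $x_{t+1}\simeq0$ and
\begin{equation}\label{x2}
|x_{t+1}|^2\ \simeq\ (1-\rho^2)B_t+\rho^2\,\frac{j^2\sigma_\eps^2+|1+\delta j|^2(1-\rho^2)B_t}{1-|\phi|^2}.
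\end{equation}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\tau$, $\zeta$ and $\sigma_\eps$. Let $G_t\in\cF_t$ be the event that the bounds of Lemma \ref{lem:env} hold, for both $z$ and $\zeta$, at dates $0,\dots,t$. We may take $\eta_T\ge T^{-1/2}$.

\emph{Step 1: One update.} Put $\tilde b=\lambda R_tm_t$ and $\tilde\nu=y_{t+1}-S_t'\tilde b$. By Sherman--Morrison,
\begin{equation}\label{update}
b_{t+1}^\zeta=\tilde b+\frac{R_tS_t\,\tilde\nu}{T(1+q_t)},\qquad
F_{t+1}(\zeta)=\lambda F_t(\zeta/\lambda)+\frac1T\Big(|y_{t+1}|^2-\frac{|\tilde\nu|^2}{1+q_t}\Big).
\end{equation}
On $G_{t+1}$ we have $\|\tilde b-b_t^\zeta\|\le C\sqrt{B_t}/T$, and hence $|\tilde\nu-\nu_{t+1}^\zeta|\le C\sqrt{B_t/T}$. Multiply the first equation by $S_{t+1}'=\rho S_t'+\xi_{t+1}'$. Since $\rho q_t/(1+q_t)=\rho-r+O(\eta_T)$,
\begin{equation}\label{hz}
h_{t+1}^\zeta=\rho h_t^\zeta+w_{t+1}^\zeta+(\rho-r)\nu_{t+1}^\zeta+O\big(\eta_T(|\nu_{t+1}^\zeta|+\sqrt{B_t})\big).
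\end{equation}
By \eqref{price} and \eqref{rls}, we have exactly
\begin{equation}\label{xy}
x_{t+1}=\rho h_t+w_{t+1},\qquad y_{t+1}=\eps_{t+1}+\delta\rho h_t+\delta w_{t+1}.
\end{equation}
Up to the error terms in \eqref{hz}, therefore,
\begin{equation}\label{fast}
h_{t+1}=\phi h_t+j\eps_{t+1}+(1+\delta j)w_{t+1},\qquad
h_{t+1}^\zeta=rh_t^\zeta+(\rho-r)y_{t+1}+w_{t+1}^\zeta .
\end{equation}

\emph{Step 2: Moment bounds.} Let $a_t=\max_{i\le t}\|1_{G_i}\sqrt{B_i}\|_{L^4}$. Since $\xi_{t+1}$ is sub-Gaussian and independent of $\cF_t$, the $L^4$ norms of $1_{G_t}w_{t+1}$ and $1_{G_t}w^\zeta_{t+1}$ are at most $Ca_t$. Given the signals, $h_0$ and $h_0^\zeta$ are Gaussian with variance at most $2$ on $G_0$.

Both recursions in \eqref{fast} are contractions, and they remain so for large $T$ when the error terms are included. Hence $1_{G_t}h_t$, $1_{G_t}y_{t+1}$ and $1_{G_t}h_t^\zeta$ have $L^4$ norms at most $C(1+a_t)$. By \eqref{update}, $F_{t+1}(z)\le F_t(z)+|y_{t+1}|^2/T$. Since $F_t(z)$ is comparable to $B_t$, on $G_{t+1}$ we have
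\[
B_{t+1}\le C\Big(B_0+\frac1T\sum_{i\le t}|y_{i+1}|^2\Big).
\]
Thus $a_{t+1}^2\le C+CT^{-1}\sum_{i\le t}(1+a_i^2)$, and Gronwall's inequality bounds $a_{\tau T}$. The last display then gives $\max_{t\le\tau T}B_t=O_P(1)$.

\emph{Step 3: Averaging.} Let $\Delta_t=w_t-w_t^\zeta$. Put $Z_t=1_{G_{t-1}}(\eps_t,w_t,\Delta_t)'$ for $t\ge1$ and $Z_t=0$ otherwise. These are martingale differences with bounded fourth moments. On $G_t$ and given $\cF_t$, $\eps_{t+1}$ is uncorrelated with the other two coordinates, and
\[
E_t|w_{t+1}|^2=(1-\rho^2)B_t,\quad E_t[w_{t+1}\overline{\Delta}_{t+1}]=(1-\rho^2)D_t,\quad E_t|\Delta_{t+1}|^2=(1-\rho^2)\|b_t-b_t^\zeta\|^2 .
\]
Solve \eqref{xy} and \eqref{fast} without error terms, with shocks $Z_t$ and zero initial values. By Step 2 and contraction, this changes each variable by $O(\eta_T)$ plus a geometrically decaying term, in $L^2$ on $G_t$. The change does not affect any relation $\simeq$ below.

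Each variable is now a filter $\sum_{i\ge0}A_iZ_{t-i}$ with geometrically decaying row vectors $A_i$. Such a filter is $\simeq0$, and
\begin{equation}\label{avg}
\Big|\sum_iA_iZ_{t+1-i}\Big|^2\ \simeq\ \sum_iE_t|A_iZ_{t+1}|^2 .
\end{equation}
Indeed, for each pair of distinct lags, the cross products are martingale differences with bounded variance. So are the squares minus their conditional means. Shifting the time index by $i$ costs $O(i/T)$, and all these bounds are summable against the $A_i$. Applied to $x_{t+1}$, this proves $x_{t+1}\simeq0$ and \eqref{x2}.

\emph{Step 4: Forecast errors.} Let $\lag$ be the lag operator. By \eqref{xy}, $\nu=\eps+\delta w-(1-\delta\rho)\lag h$. We have $\phi+(1-\delta\rho)j=\rho$ and $\delta\phi+(1-\delta\rho)(1+\delta j)=1$, so the first equation in \eqref{fast} gives
\begin{equation}\label{nu}
(1-\phi\lag)\nu=(1-\rho\lag)\eps+(\delta-\lag)w .
\end{equation}
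The second gives $(1-r\lag)\nu^\zeta=(1-\rho\lag)y-\lag w^\zeta$. Subtracting the same identity at $\zeta=z$, we obtain
\begin{equation}\label{nuz}
\nu^\zeta=\frac{1-r_0\lag}{1-r\lag}\,\nu+\frac{\lag}{1-r\lag}\,\Delta .
\end{equation}
We apply \eqref{avg} to $g'(u)\big(e^{-u}|\nu^\zeta|^2-e^{-u_0}|\nu|^2\big)$. For $|v|=1$, \eqref{grs} gives
\begin{equation}\label{ids}
e^u|1-rv|^2=|1-\rho v|^2+(1-\rho^2)g(u),\qquad g'(u)e^{-u}(1-\rho^2)=1-r^2 .
\end{equation}
There are three contributions.

First, by \eqref{nu} and Parseval's identity, the terms without $\Delta$ equal the average over the unit circle of
\[
\frac{\sigma_\eps^2|\rho-v|^2+(1-\rho^2)B_t|\delta-v|^2}{|1-\phi v|^2}\ \times\ g'(u)\Big(e^{-u}\frac{|1-r_0v|^2}{|1-rv|^2}-e^{-u_0}\Big).
\]
By \eqref{ids}, the second factor is $e^{-u_0}(g(u_0)-g(u))(1-r^2)/|1-rv|^2$. So this contribution is the last term of \eqref{drift}, which we denote by $N_t$.

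Second, the square of the $\Delta$ term contributes $\|b_t-b_t^\zeta\|^2$, by \eqref{ids}.

Third, the coefficient of $w$ in the first term of \eqref{nuz} has generating function
\[
H(v)=\sum_iH_iv^i=\frac{(1-r_0v)(\delta-v)}{(1-rv)(1-\phi v)} .
\]
The cross term is $2D_t$ times the real part of
\[
(1-r^2)\sum_{i\ge1}H_ir^{i-1}=(1-r^2)\frac{H(r)-\delta}{r}=-1+\delta r+\frac{(\phi-r_0)(\delta-r)}{1-\phi r},
\]
where the middle expression is read as $H_1$ if $r=0$. So the cross term is $2(\alpha-1)D_t$. Altogether,
\begin{equation}\label{errs}
g'(u)\big(e^{-u}|\nu_{t+1}^\zeta|^2-e^{-u_0}|\nu_{t+1}|^2\big)\ \simeq\ N_t+2(\alpha-1)D_t+\|b_t-b_t^\zeta\|^2 .
\end{equation}

\emph{Step 5: The equation closes.} Expanding $\lambda F_t(\zeta/\lambda)$ in \eqref{update} gives
\[
T\big(F_{t+1}(\zeta)-F_t(\zeta)\big)\simeq-F_t(\zeta)-\zeta\|b_t^\zeta\|^2+|y_{t+1}|^2-e^{-u}|\nu_{t+1}^\zeta|^2 .
\]
Subtract this from the same relation at $z$. By \eqref{alg},
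\[
-\chi_t-zB_t+\zeta\|b_t^\zeta\|^2=-zD_t-\zeta(\zeta-z)\partial_\zeta D_t .
\]
Together with \eqref{errs} and the last line of \eqref{alg}, this yields
\[
g'\,T(\chi_{t+1}-\chi_t)\ \simeq\ N_t+(2\alpha-1-zg')D_t-(\zeta-z)(1+\zeta g')\partial_\zeta D_t .
\]
By \eqref{uz}, $(1+\zeta g')\partial_\zeta=-g\,\partial_u$ and $(\zeta-z)g=s$. Also $s'=-1-zg'$. This proves \eqref{drift}.
\end{proof}

\subsection{The Lyapunov Function}

Let $\mu_i$ be the eigenvalues of $zI+\hat\Psi_t$, and let $b_{t,i}$ be the coordinates of $b_t$ in an eigenbasis. Since $\zeta-z=s/g$,
\begin{equation}\label{spec}
D_t(u)=\sum_i\frac{s(u)\,|b_{t,i}|^2}{s(u)+\mu_ig(u)},\qquad
\chi_t(u)=\sum_i\frac{\mu_is(u)\,|b_{t,i}|^2}{s(u)+\mu_ig(u)} .
\end{equation}
We work on the event in Lemma \ref{lem:env}(a). There, both functions are comparable to $(u_0-u)B_t$ on $[0,u_0]$. Moreover, $D_t(0)=B_t$ and $|\partial_uD_t|\le CB_t$.

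For $u_1\in(0,u_0)$, define
\[
W_t=\int_0^{u_1}k(u)g'(u)\chi_t(u)\,du .
\]
Let $J_1$ and $\Lambda_1$ be defined as $J$ and $\Lambda$, with the integral in \eqref{J} stopped at $u_1$.

\begin{lemma}\label{lem:lyap}
We have $C^{-1}B_t\le W_t\le CB_t$, with $C$ independent of $\tau$. Let
\begin{equation}\label{Y}
Y(\tau)=W_0+\int_0^\tau\Big[\sigma_\eps^2J_1(\rho)-(1-\Lambda_1)B_{vT}+k(u_1)s(u_1)D_{vT}(u_1)\Big]dv .
\end{equation}
Then $|W_{\tau T}-Y(\tau)|$ and $\int_0^\tau|W_{vT}-Y(v)|\,dv$ tend to zero in probability. If $\Lambda<\infty$, all of this also holds for $u_1=u_0$, with the last term of \eqref{Y} omitted.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{spec}. By \eqref{alpha},
\[
k\big[\partial_u(sD_t)+2\alpha D_t\big]=\partial_u(ksD_t),\qquad k(0)s(0)D_t(0)=B_t .
\]
Sum \eqref{drift} over $t$, divide by $T$, multiply by $k$ and integrate over $(0,u_1)$. This gives \eqref{Y} up to the integral of a remainder. For each $u$ and each horizon, the remainder tends to zero in probability. Because the left side of \eqref{drift} telescopes, \eqref{spec} bounds the remainder by $C(1+\tau)(\sigma_\eps^2+\max_{t\le\tau T} B_t)=O_P(1)$, uniformly in $u$ and in horizons up to $\tau$. Dominated convergence gives both limits.

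Since $\alpha$ and $s$ are smooth and $s$ has a simple root, $k(u)$ is comparable to $(u_0-u)^{-2p}$, where $p=\alpha(u_0)/|s'(u_0)|$. The functions $\Pi_\delta$ and $\Pi_\rho$ are bounded above and away from zero. Hence
\begin{equation}\label{finite}
\Lambda<\infty\quad\Longleftrightarrow\quad J(\rho)<\infty\quad\Longleftrightarrow\quad p<1 .
\end{equation}
If $p<1$, the last term of \eqref{Y} and the omitted parts of all integrals are at most $C(1+\tau)(u_0-u_1)^{2-2p}(\sigma_\eps^2+\max_tB_t)$. Let $T\to\infty$ and then $u_1\uparrow u_0$.
\end{proof}

\subsection{Completion of the Proofs}

Suppose that $\Lambda<1$, and take $u_1=u_0$. By Lemma \ref{lem:lyap},
\[
Y'(v)\le\sigma_\eps^2J(\rho)-\theta Y(v)+\theta|W_{vT}-Y(v)|,
\]
where $\theta>0$ does not depend on $\tau$. Therefore
\begin{equation}\label{upper}
-o_P(1)\le Y(\tau)\le e^{-\theta\tau}W_0+\sigma_\eps^2J(\rho)/\theta+o_P(1).
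\end{equation}
Suppose instead that $\Lambda>1$, and choose $u_1<u_0$ with $\Lambda_1>1$. The last term of \eqref{Y} is nonnegative, so $Y'(v)\ge\sigma_\eps^2J_1(\rho)+\theta Y(v)-\theta|W_{vT}-Y(v)|$. Uniformly in $v\le\tau$,
\begin{equation}\label{lower}
Y(v)\ge e^{\theta v}W_0+\sigma_\eps^2J_1(\rho)(e^{\theta v}-1)/\theta-o_P(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:stab}]
Given the signals, the economy is linear. The difference of the two economies is an economy with zero dividends and a Gaussian initial belief, for which $B_0\to1$ in probability. Apply \eqref{upper} and \eqref{lower} with $\sigma_\eps=0$, and use the comparability of $W_t$ and $B_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:var}]
Now $W_0=0$. If $\Lambda<1$, then \eqref{Y} and \eqref{upper} give
\[
\Big|\frac1\tau\int_0^\tau B_{vT}\,dv-B_*\Big|\le\frac{C\sigma_\eps^2}\tau+o_P(1).
\]
With \eqref{x2} and $x_{t+1}\simeq0$, this proves (i). If $\Lambda>1$, then \eqref{x2} and \eqref{lower} give
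\[
\widehat\cV_\tau\ge\frac{\sigma_\eps^2(e^{\theta\tau}-1-\theta\tau)}{C\tau}-o_P(1).
\]
After halving $\theta$ and enlarging $C$, this is (iii) for $f_t=0$.

For general $f_t$, condition on $(f_t,S_t)$. The vector of prices is then the centered Gaussian vector of the case $f_t=0$, plus a constant vector. The set on which its sample variance is below a given level is convex and symmetric. By the inequality of \citet{anderson}, shifting a centered Gaussian vector cannot increase the probability of such a set. Both lower bounds therefore carry over.
\end{proof}

\section{Remaining Proofs}

\begin{proof}[Proof of Proposition \ref{prop:sign}]
Put $\tilde x_t=\varsigma_tx_t$, $\tilde\eps_t=\varsigma_t\eps_t$ and $\pi_t=\varsigma_{t-1}\varsigma_t$. Given $S^\circ$, the $\pi_t$ are i.i.d.\ uniform signs, independent of the i.i.d.\ Gaussian variables $\tilde\eps_t$. We have
\[
\tilde x_t=\sum_{i<t}\cK_{t,i}(S^\circ)\,\pi_i(\tilde\eps_i+\delta\tilde x_i).
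\]
By induction, $\tilde x_i$ depends only on $(\pi_l,\tilde\eps_l)_{l<i}$. The summands are therefore orthogonal, and so are $\tilde\eps_i$ and $\tilde x_i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:multi}]
(i) All $n$ regressions share $\hat\Psi_t$. If $a'A=\delta a'$ and $\|a\|=1$, then $a'y_t$ and its forecast follow the scalar model with parameter $\delta$. Apply Theorem \ref{th:stab}, whose proof allows a complex perturbation, to a basis of left eigenvectors.

(ii) As $c\to0$, $\phi\to\rho$ and $\alpha\to\re\delta\rho$ uniformly on $[0,c]$. If the limit exceeds one, use \eqref{finite}. If it is below one, then $k(u)\le c^{-1}(1-u/c)^{-2p}$ for a fixed $p<1$. Since $g(c)-g(u)=O(c-u)$, we get $\Lambda=O(c)$.

(iii) For $\rho=0$ we have $r=j=\phi=\alpha=0$, $k=1/c$ and $\Pi_a=1+|a|^2$. Hence $J(a)=(1+|a|^2)L/(1+L)$. It follows that $1-\Lambda=(1-|\delta|^2L)/(1+L)$ and $B_*=\sigma_\eps^2L/(1-\delta^2L)$.
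\end{proof}

In the last two proofs, $z=0$, $u_0=c$ and $\delta\in(0,1)$. Direct calculation gives
\begin{equation}\label{edge}
\vartheta\ :=\ 1-\alpha(c)\ =\ \frac{(1-r_0^2)(1-\delta\phi)}{1-\phi r_0}\ >\ 0 .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:crit}]
Substitute $u=cv$ in \eqref{J}. By \eqref{edge} and dominated convergence, $\Lambda$ and $J(\rho)$ are finite, positive and continuous in $c$. By Corollary \ref{cor:multi}(ii), $\Lambda\to0$ as $c\to0$.

Let $c\to\infty$, fix $v\in(0,1)$ and put $a=\delta^2\rho^2$. Then $r\to0$, $\phi\to\delta\rho^2$, and $\alpha(cv)\to a$ boundedly, so $ck(cv)\to(1-v)^{-2a}$. Moreover,
\[
(1-\rho^2)e^{-c}\big(g(c)-g(cv)\big)\to1,\qquad \Pi_\delta(cv)\to\delta^2+\frac{(1-a)^2}{1-\delta^2\rho^4}.
\]
The last limit is positive and exceeds $1-2a$. The integral $\int_0^1(1-v)^{-2a}dv$ equals $1/(1-2a)$ if $a<1/2$ and is infinite otherwise. By Fatou's lemma, $\liminf_{c\to\infty}\Lambda>1$.

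Let $c_*$ be the smallest root of $\Lambda=1$. As $c\uparrow c_*$, $B_*\to\infty$, and hence $\cV\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sqrt}]
Put $\kappa=1-\rho$. Then $c^2\sim2\ell\kappa$, so $\kappa=o(c)$ and $g(c)\to\ell$. We also have
\[
j\sim c,\qquad 1-\phi=\kappa+(1-\delta\rho)j\sim\kappa,\qquad 1-\delta\phi\sim(1+\gamma)\kappa,
\]
and $1-\phi r$ is comparable to $\kappa+u$ on $[0,c]$. By \eqref{edge}, $\vartheta\sim2(1+\gamma)\kappa$.

From \eqref{alpha}, $|1-\alpha|=O(c)$ on $[0,c]$. On $[c/2,c]$,
\[
\alpha'(u)=-r\Big[\delta-\frac{\delta\rho j(1-\delta\phi)}{(1-\phi r)^2}\Big]=O(1).
\]
Hence $\int_0^c|\alpha(u)-\alpha(c)|(c-u)^{-1}du=O(c)$. With $v=1-u/c$, it follows that, uniformly on $[0,c)$,
\[
k(u)\sim c^{-1}v^{2\vartheta-2},\qquad (1-\rho^2)\big(g(c)-g(u)\big)\sim c^2v(2-v),
\]
where the second relation uses \eqref{ids}. For $a\in\{\delta,\rho\}$, the Poisson integral formula gives
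\[
\Pi_a(u)=\frac a\phi+\frac{(\phi-a)(1-a\phi)}{\phi(1-\phi^2)}\,\frac{1+\phi r}{1-\phi r}=1+O\Big(\frac{\kappa}{\kappa+u}\Big).
\]
The probability density $2\vartheta v^{2\vartheta-1}$ on $(0,1)$ concentrates at $v=0$, where $\Pi_a\to1$. For both values of $a$, therefore,
\[
(1-\rho^2)J(a)\sim c^2\int_0^1v^{2\vartheta-1}(2-v)\,\Pi_a\,dv\sim\frac{c^2}{\vartheta}\to\frac\ell{1+\gamma}.
\]
This is the limit of $\Lambda$. If $\ell<1+\gamma$, then $(1-\rho^2)B_*\to\sigma_\eps^2\ell/(1+\gamma-\ell)$. Substituting in \eqref{V} and using $(1-\delta^2)/(1-\phi^2)\to\gamma$ proves \eqref{ratio}.

By \eqref{xy}, the excess return is
\[
y_{t+1}-x_t=\underbrace{\eps_{t+1}+\delta w_{t+1}}_{unpredictable}+\underbrace{\delta\rho h_t-x_t}_{predictable}.
\]
By \eqref{avg}, the first part has long-run variance $\sigma_\eps^2+\delta^2(1-\rho^2)B_*$, which has the stated limit. Up to the negligible error in \eqref{hz}, the second part equals $j\nu_t-(1-\delta\rho)h_t$. The long-run variance of $h_t$ is $O(1/\kappa)$, and hence that of $\nu_t$ is $O(1)$. The second part therefore has long-run variance $O(\kappa)$, which tends to zero.
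\end{proof}

\end{document}
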